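# The Rate of Attribution Decay in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual radius of a generated sample is the largest change caused by deleting one training point and regenerating with the same noise. Dai and Gifford observed that it shrinks as a power of the training set size $N$. We prove such a law and determine its optimal exponent. For every training set in the unit ball of $\mathbb R^d$, the diffusion sampler with the exact denoiser, stopped at noise level $\sigma$, has expected radius at most $\sigma^{1-d}/N$ up to logarithms. No generative model of the same accuracy does better in the worst case. For densities of smoothness $s$ learned at the minimax Wasserstein rate, the smallest possible radius is of order $N^{-(2s+1)/(2s+d)}$, and a diffusion model attains it. Ablating a logarithmically sized encoded ensemble of these models gives radius $N^{-(s+1)/(2s+d)+o(1)}$ instead, for every code whose splits each contain a quarter of the data or more. Ablation therefore overestimates influence by a polynomial factor.

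## 1 Introduction

Whether a generated sample can be traced to particular training data matters for interpretability, privacy and authorship. Dai and Gifford [1] made the question operational for diffusion models: remove a training point, keep the sampling noise fixed, and see how far the sample moves. To avoid retraining, they train an *encoded ensemble* on overlapping splits of the data and discard the members that saw the point. They later found that even the largest of these movements shrinks with the size of the training set, a phenomenon called *attribution decay* [2,3].

These experiments leave three questions open. Must attribution decay, given that a sampler can amplify small perturbations? How fast can it decay in a model that remains accurate? And does ablation measure the effect of the missing point, or only the effect of discarding models? We answer all three for diffusion models with explicit denoisers. Our answer to the second applies to every generative procedure.

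### 1.1 Related work

The radius was defined in [2], and the evidence for its decay in [2,3] is empirical. The possibility that ablation overestimates influence, and the design of codes to prevent this, were raised in [1]. Stability guarantees for bagging [4] concern an average over deletions, whereas the radius is a maximum.

We use the identification of the sampler of Ho et al. [5] with Eldan's stochastic localization [6,7]. Controlling its derivative through the covariance process, and running several copies with shared noise, are established techniques [8,9]. Alberts, Xu and Ye [10] show that the shared-noise distance between compactly supported targets is topologically equivalent to the Wasserstein distance. Quantitative stability of the deterministic sampler is known when one target is regular [11,12], an assumption that excludes empirical measures. First-order sensitivities and limits under shared noise are studied in [13,14]. We know of no earlier sharp rate for the radius, or lower bound valid for all generators.

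The minimax Wasserstein rate for smooth densities is known [15] and is nearly attained by diffusion models [16]. Our accuracy estimate is a standard Fourier argument, as in [17]. Our lower bound borrows the integration by parts used in tracing and score attacks [18,19]. Our analysis of codes uses the classical inequality between trace and rank [20].

### 1.2 Our Contributions

1. We prove attribution decay for every bounded training set, with no smoothness, separation or sampling assumption. We also give versions that do not depend on the ambient dimension (Theorem 1).
2. We prove a lower bound for every generative model and every method of exact deletion. It matches the bound in ambient dimension up to logarithms (Theorem 2).
3. For smooth densities we determine the optimal radius at each accuracy up to constants, and show that a diffusion model attains it (Theorem 3).
4. We show that ablating a small ensemble gives a strictly smaller decay exponent than retraining it (Theorem 4).

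## 2 Methods

### 2.1 Preliminaries

The training set is $S=(x_1,\dots,x_N)$, and $\ell=\log N$. We write $W_1$ for the Wasserstein distance and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ for the torus. On the torus, $|x-y|$ is the geodesic distance.

For $s\ge0$, let $\mathcal D_s$ be the class of densities on $\mathbb T^d$ with $\|f-1\|_{C^s}\le1/2$. The Hölder norm includes the supremum norm, and equals it when $s=0$.

Positive constants $c,C$ may change between occurrences. They depend only on the parameters named in each theorem, and $N$ is assumed to exceed such a constant. All proofs are in Appendix A.

### 2.2 The counterfactual radius covers both retraining and ablation

A *scheme* consists of measurable maps producing a sample and $N$ counterfactual samples,
$$y=G(S,\xi),\qquad y^{-i}=G_i(S,\xi).$$
The noise $\xi$ is independent of $S$ and includes any randomness used in training. The only requirement is that $G_i$ does not depend on $x_i$. Retraining and ensemble ablation both satisfy it. The *counterfactual radius* is
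$$R=\max_{i\le N}|y^{-i}-y|.$$

A model that ignores its data has $R=0$, so the radius must be compared with accuracy. When $S$ is drawn independently from $f$, the *error* of a scheme is $\mathbb E\,W_1(Q_S,f)$, where $Q_S$ is the law of $y$ given $S$.

### 2.3 The exact denoiser defines a diffusion model for any training set

Let $S$ lie in the unit ball of $\mathbb R^d$. Define
$$p_j(t,z)=\frac{e^{z\cdot x_j-t|x_j|^2/2}}{\sum_l e^{z\cdot x_l-t|x_l|^2/2}},\qquad m(t,z)=\sum_jp_j(t,z)x_j .$$
This is the denoiser that minimizes the training loss at noise level $t^{-1/2}$, evaluated at $z/t$. After a deterministic change of time and scale, the continuous-time version of the sampler in [5] is [7]
$$dY_t=m(t,Y_t)\,dt+dB_t,\qquad Y_0=0. \tag{1}$$
We stop at $T=\sigma^{-2}$ and output $y=m(T,Y_T)$. The counterfactual $y^{-i}$ uses the denoiser $m^{-i}$ of the remaining points and the same Brownian motion $B$.

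The output is distributed as the conditional mean of a random training point observed with noise of level $\sigma$. Hence $Q_S$ is within $\sigma\sqrt d$ of the empirical measure in $W_1$. For $d\ge3$ the empirical measure has error $O(N^{-1/d})$ [21], so this scheme has error $O(\sigma)$ whenever $\sigma\ge N^{-1/d}$.

### 2.4 Smoothed scores define models and ensembles for smooth densities

Let $s>0$ and $\beta=\min(s,1)/2$. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. For a bandwidth $h$, put
$$K_h(x)=\sum_{\nu\in\mathbb Z^d}\chi(h\nu)e^{2\pi \mathrm i\nu\cdot x}.$$

A *code* is a family of $n\le N$ splits $I_1,\dots,I_n\subseteq\{1,\dots,N\}$, chosen independently of the data, each of size at least $N/4$. The random codes of [1] have splits of size about $N/2$. A single model is the case $n=1$ with the full training set.

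Member $j$ computes
$$\hat f_j=|I_j|^{-1}\sum_{l\in I_j}K_h(\cdot-x_l).$$
Call a density *regular* if it is at least $1/4$ and its $C^\beta$ norm is at most a sufficiently large fixed constant. If $\hat f_j$ is not regular, the member uses the uniform density instead.

Let $H_t=e^{t\Delta}$ be the heat semigroup. Given a probability vector $v$ on the members, the ensemble starts from a uniform point of $\mathbb T^d$, runs
$$dZ_r=2\sum_jv_j\nabla\log H_{\ell-r}\hat f_j(Z_r)\,dr+\sqrt2\,dB_r,\qquad 0\le r\le\ell, \tag{2}$$
and outputs $Z_\ell$. The factual sample uses equal weights $v^0$.

We compare two counterfactuals, both with the same starting point and Brownian motion.

- *Retraining* removes $i$ from every split and keeps $v^0$. Its radius is $R_{\rm ret}$.
- *Ablation* keeps the members and uses a probability vector $v^i$ supported on those with $i\notin I_j$. The vector may depend arbitrarily on the code; in [1] it is uniform. Its radius is $R_{\rm abl}$.

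## 3 Results

### 3.1 Attribution decays on every training set

Say that $S$ has *dimension at most $k$ with constant $A$* if, for all $0<r'\le r$, its points in any ball of radius $r$ can be covered by $A(r/r')^k$ balls of radius $r'$. Let $\pi_\sigma$ be the best probability of identifying a uniformly random index $J$ from $x_J$ plus $\mathcal N(0,\sigma^2I)$ noise.

**Theorem 1.** *Let $S$ be any $N$ points in the unit ball of $\mathbb R^d$, and let $1/N\le\sigma\le1$. The sampler (1) satisfies the following.*

1. *With $C$ depending only on $d$,*
$$\mathbb E R\le C(\log N)^{d+7}\,\frac{\sigma^{1-d}}N .$$
2. *Suppose that $S$ has dimension at most $k>1$ with constant $A$. With $C$ depending only on $k$ and $A$, and with probability at least $1-4/\log N$,*
$$R\le e^{C(\log\log N)^2}\,\frac{\sigma^{1-k}}N .$$
3. *If $\sigma=N^{-o(1)}$, then $R\le N^{o(1)}\pi_\sigma$ with probability $1-o(1)$, uniformly in $S$ and $d$.*

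Statement 3 says that samples are nearly unattributable while the chance of recognizing a training point is polynomially small. The onset of such recognition is the collapse onto the training set studied in [22].

The difficulty is amplification. The worst-case Lipschitz constant of the denoiser allows a perturbation to grow by a factor $\exp(\sigma^{-2})$. We show that a displacement introduced at noise level $r$ grows on average by at most $(r/\sigma)^{d-1}$, up to logarithms. The proof combines a supermartingale with a bound on the volume that the flow can occupy. Deletions introduce a displacement of about $r^{1-d}/N$ at level $r$, so each scale contributes at most about $\sigma^{1-d}/N$.

### 3.2 No accurate generative model has faster decay

**Theorem 2.** *Let $d\ge1$ and $s\ge0$. There is $c=c(d,s)>0$ such that every scheme with error at most $\alpha\le c$ on $\mathcal D_s$ satisfies*
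$$\sup_{f\in\mathcal D_s}\mathbb E R\ \ge\ c\min\left\{\alpha,\ \frac{\alpha^{-(d-1)/(s+1)}}N\right\}.$$

The theorem also applies to data in $[0,1)^d$ and outputs in $\mathbb R^d$, since projecting to the torus increases neither error nor radius.

Take $s=0$ and rescale the cube into the unit ball. For $d\ge3$ and $CN^{-1/d}\le\alpha\le c$, Theorems 1 and 2 show that the best worst-case expected radius over all distributions on the cube is $\alpha^{1-d}/N$, up to logarithms. The ordinary diffusion sampler, stopped early, attains it.

### 3.3 Diffusion models attain the optimal radius for smooth densities

**Theorem 3.** *Let $d\ge3$, $s>0$ and $N^{-1/(2s+d)}\le h\le c$, with constants depending on $d$ and $s$. For every code and every $f\in\mathcal D_s$, the sampler (2) has error at most $Ch^{s+1}$, and*
$$\mathbb E R_{\rm ret}\le C\,\frac{h^{1-d}}N.$$
*Consequently, for $CN^{-(s+1)/(2s+d)}\le\alpha\le c$,*
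$$\inf_{\text{schemes with error}\,\le\,\alpha\text{ on }\mathcal D_s}\ \sup_{f\in\mathcal D_s}\mathbb E R\ \asymp\ \frac{\alpha^{-(d-1)/(s+1)}}N .$$

At fixed accuracy, the optimal radius thus decays as $1/N$. A model that uses its growing training set to improve at the minimax rate has optimal radius $N^{-(2s+1)/(2s+d)}$.

### 3.4 Ablating a small ensemble overestimates influence

**Theorem 4.** *In the setting of Theorem 3, suppose that $n\le Nh^d/\ell^3$ and that each point is omitted by some split. For every such code, every choice of ablation weights, and every $f\in\mathcal D_s$,*
$$c\,\frac{h^{1-d/2}}{\sqrt{nN}}\ \le\ \mathbb E R_{\rm abl}\ \le\ C\sqrt{\log N}\,\frac{h^{1-d/2}}{\sqrt N}.$$
*In particular, $\mathbb E R_{\rm abl}\ge c\sqrt{Nh^d/n}\;\mathbb E R_{\rm ret}$.*

At the minimax bandwidth, an ensemble with $N^{o(1)}$ members has
$$\mathbb E R_{\rm abl}=N^{-(s+1)/(2s+d)+o(1)}.$$
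This is the exponent of the estimation error. The surviving members weight the *other* training points differently, and this effect dominates the deletion. Bringing the ablation radius within a constant factor of the retraining radius requires at least $N^{2s/(2s+d)}/\ell^3$ members.

## 4 Discussion

Attribution decay follows from the structure of diffusion sampling and needs no regularity of the training set. Its best possible speed is set by the resolution at which the model learns. Small ensembles also display decay, but in our setting they do so with a different exponent.

### 4.1 Limitations and Future work

Theorems 1, 3 and 4 concern explicit denoisers in continuous time. We have not proved them for trained neural networks or discretized samplers. Theorem 2 covers both.

Statement 2 of Theorem 1 holds in probability, whereas the lower bound concerns expectation. A matching bound in expectation for general sets of low intrinsic dimension remains open. Theorem 4 does not cover data-dependent codes, very small splits, or other ways of combining the members.

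### 4.2 Statement on Broader Impact

A large ablation effect need not mean that the deleted point was influential, which matters if such measurements are used to assign credit. Conversely, a small radius concerns single deletions only. It does not show that a sample is independent of a large body of training data.

# Appendix

## A Proofs

### A.1 Theorem 1

Write $\bar t=1+t$ and $\rho_t=\sqrt{\ell/\bar t}$. Let $\Gamma(t,z)$ be the covariance of the points under the weights $p_j(t,z)$. Then $\nabla_zm=\Gamma$, and $\nabla_z\Gamma$ is the third central moment tensor. A subscript $t$ denotes evaluation at $(t,Y_t)$. Put
$$\Lambda_t=\|\Gamma_t\|_{\rm op},\qquad \kappa_t=\frac{\operatorname{tr}\Gamma_t^2}{\operatorname{tr}\Gamma_t},\qquad P_t=\max_jp_j(t,Y_t),\qquad \pi(t)=\mathbb EP_t,$$
with $0/0=0$. Note that $\pi(T)=\pi_\sigma$.

Let $\mathcal F_t$ be the filtration of $B$. We use three standard facts [6,7,23].

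- **(F1)** We have $Y_t=tX+W_t$, where $X$ is uniform on $S$ and $W$ is an independent Brownian motion. The conditional law of $X$ given $\mathcal F_t$ has weights $p_j(t,Y_t)$.
- **(F2)** These weights are martingales, and $dm_t=\Gamma_t\,dB_t$. Hence $P_t$ is a submartingale and $\operatorname{tr}\Gamma_t+\int_0^t\operatorname{tr}\Gamma^2$ is a martingale.
- **(F3)** The quantity $\mathbb E[\int_u^t\operatorname{tr}\Gamma\mid\mathcal F_u]$ is twice the mutual information of $X$ and $Y_t$ under their conditional law given $\mathcal F_u$.

Each counterfactual process $Y^{-i}$ has its own representation (F1), with limit point $X^{-i}$ and mean $m_t^{-i}=m^{-i}(t,Y_t^{-i})$. The constants in the next four lemmas are absolute.

Let $D_j=|x_j-m_t|/\rho_t$. For a large absolute constant $K$, call time $t$ *localized* if, for every $j$,
$$D_j\le K\quad\text{or}\quad p_j(t,Y_t)\le N^{-2}e^{-D_j}.$$
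This event is $\mathcal F_t$-measurable, and it implies $\operatorname{tr}\Gamma_t\le C\rho_t^2$.

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-N^{-2}$ on which every $t\le T$ is localized, $|m_t-X|\le C\rho_t$, and $|m_t^{-i}-X^{-i}|\le C\rho_t$ for all $i$.*

*Proof.* Condition on $X$. Apply the reflection principle in $N$ directions and on $O(\ell)$ dyadic ranges of $\bar t$. Except with probability $N^{-4}$,
$$|W_t\cdot(x_j-X)|\le C\sqrt{\ell\bar t}\,|x_j-X|\qquad\text{for all }j\text{ and }t\le T.$$
Compare the weight of $x_j$ with that of a training point equal to $X$. Since $|x_j-X|\le2$,
$$p_j(t,Y_t)\le e^{W_t\cdot(x_j-X)-t|x_j-X|^2/2}\le N^Ce^{-\bar t|x_j-X|^2/4}.$$
The points farther than $C\rho_t$ from $X$ therefore have total weight at most $N^{-2}$. As $\rho_t\ge1/N$, this gives $|m_t-X|\le C\rho_t$.

It follows that $p_j\le N^{C-D_j^2/8}$, which implies localization when $K$ is large. Repeat the argument for each $Y^{-i}$ and take a union bound. ∎

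The next lemma controls all $N$ counterfactuals through the factual trajectory alone. Define the nondecreasing process
$$U_t=\int_0^t\exp\Big(\int_u^t\Lambda\Big)\rho_uP_u\,du .$$

**Lemma 2.** *For every event $\mathcal H\subseteq\mathcal G$,*
$$\mathbb E[R\mathbf 1_{\mathcal H}]\le C\ell^5\sup_{t\le T}\left(\frac{\mathbb E[U_t\mathbf 1_{\mathcal H}]}{\bar t}+\rho_t\pi(t)\right).$$

*Proof.* Work on $\mathcal G$, and let $|w|\le\sqrt{\bar t}/\ell^3$, so that $|w|\rho_t\le1/2$. Jensen's inequality for the normalizing sum gives
$$p_j(t,Y_t+w)\le p_j(t,Y_t)e^{w\cdot(x_j-m_t)}\le p_j(t,Y_t)e^{D_j/2}.$$
By localization and $P_t\ge1/N$,
$$\sum_jp_j(t,Y_t+w)(1+D_j)^3\le C,\qquad \max_j\,p_j(t,Y_t+w)(1+D_j)\le CP_t .$$
The first inequality shows that the tilted mean is within $C\rho_t$ of $m_t$ and that the third central absolute moment is at most $C\rho_t^3$. Therefore
$$\|\Gamma(t,Y_t+w)\|_{\rm op}\le\Lambda_t+C\rho_t^3|w|\le\Lambda_t+\frac C{\ell\bar t}.$$
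If $P_t\le c_0$ for a small absolute constant $c_0$, the second inequality gives $p_i(t,Y_t+w)\le1/2$. Using the identity $m^{-i}-m=-p_i(x_i-m)/(1-p_i)$, we then obtain
$$|m^{-i}(t,Y_t+w)-m_t|\le\Big(\Lambda_t+\frac C{\ell\bar t}\Big)|w|+C\rho_tP_t. \tag{3}$$

The Brownian motion cancels in $\delta_t=Y_t^{-i}-Y_t$, so $\delta_t'=m^{-i}(t,Y_t+\delta_t)-m_t$. Since $\int_0^Tdt/(\ell\bar t)\le3$, Grönwall's inequality gives $|\delta_t|\le C_1U_t$ for as long as (3) applies.

Let $\theta$ be the first time at which
$$t=T,\qquad\text{or}\quad P_t\ge c_0,\qquad\text{or}\quad C_1U_t\ge\frac{\sqrt{\bar t}}{2\ell^3}.$$
This stopping time does not depend on $i$. By continuity, $|\delta_t|$ cannot reach $\sqrt{\bar t}/\ell^3$ on $[0,\theta]$. Thus (3) applies throughout that interval, and
$$|m_\theta^{-i}-m_\theta|\le C\ell\,U_\theta/\bar\theta+C\rho_\theta P_\theta .$$

If $\theta=T$, the left side is $|y^{-i}-y|$. Otherwise, by Lemma 1, both means move by at most $C\rho_\theta$ after time $\theta$. The stopping rule gives either $\rho_\theta\le\rho_\theta P_\theta/c_0$ or $\rho_\theta\le C\ell^{7/2}U_\theta/\bar\theta$. In all cases,
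$$R\le C\ell^4\big(U_\theta/\bar\theta+\rho_\theta P_\theta\big).$$
Let $t_q=\min(2^q-1,T)$, and sum over its $O(\ell)$ distinct values. The last expression is at most
$$C\ell^4\sum_q\big(U_{t_q}/\bar t_q+\rho_{t_q}P_{\theta\wedge t_q}\big).$$
Finally, $\mathbb EP_{\theta\wedge t_q}\le\pi(t_q)$ by optional stopping. ∎

**Lemma 3.** *If $S$ has dimension at most $k$ with constant $A$, then $\pi(t)\le e^{3/2}A(\ell\bar t)^{k/2}/N$.*

*Proof.* We have $\pi(0)=1/N$. For $t>0$, let $\gamma_t$ be the density of $\mathcal N(0,tI)$. By (F1),
$$\pi(t)=\frac1N\int\max_j\gamma_t(z-tx_j)\,dz.$$
Cover $S$ by $A(\ell\bar t)^{k/2}$ balls of radius $r=(\ell\bar t)^{-1/2}$. Restrict the maximum to one ball, with center $b$. The resulting integral is at most
$$\mathbb E\max_je^{W_t\cdot(x_j-b)}\le\Big(\sum_j\mathbb Ee^{\ell W_t\cdot(x_j-b)}\Big)^{1/\ell}\le\big(Ne^{\ell^2tr^2/2}\big)^{1/\ell}\le e^{3/2}.$$
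Sum over the balls. ∎

It remains to bound the amplification factor in $U_t$. Since $\Lambda^2\le\operatorname{tr}\Gamma^2$, for every $\lambda>0$,
$$\Lambda\le\sqrt{\kappa\operatorname{tr}\Gamma}\le\tfrac12\big(\lambda\kappa+\lambda^{-1}\operatorname{tr}\Gamma\big). \tag{4}$$
The first term has a dimension-free exponential moment.

**Lemma 4.** *For $u\le t$,*
$$\mathbb E\Big[\exp\int_u^t\kappa\ \Big|\ \mathcal F_u\Big]\le1+(t-u)\operatorname{tr}\Gamma_u.$$
*If $u$ is localized, this is at most $C\ell\bar t/\bar u$.*

*Proof.* Put $V_r=1+(t-r)\operatorname{tr}\Gamma_r$. By (F2), its drift is
$$-\operatorname{tr}\Gamma_r-(t-r)\kappa_r\operatorname{tr}\Gamma_r\le-\kappa_rV_r,$$
because $\kappa_r\le\operatorname{tr}\Gamma_r$. Thus $V_r\exp\int_u^r\kappa$ is a bounded supermartingale on $[u,t]$, and $V_t=1$. ∎

#### Statement 1

Constants may now depend on $d$. Let $\mathcal H$ be the intersection of $\mathcal G$ with the event that $|W_t|\le C\sqrt{\ell\bar t}$ for all $t\le T$. As in Lemma 1, $\Pr(\mathcal H)\ge1-2N^{-2}$. We claim that, for $u\le t\le T$,
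$$\mathbb E\Big[\mathbf 1_{\mathcal H}\exp\int_u^t\operatorname{tr}\Gamma\ \Big|\ \mathcal F_u\Big]\le C(\ell\bar t/\bar u)^d. \tag{5}$$

Set $u'=u+\bar u/\ell$. On $\mathcal H$, the integral up to $\min(u',t)$ is bounded by a constant. We may therefore assume $t>u'$ and consider only the integral from $u'$ to $t$.

Let $\Psi$ be the flow of (1) over $[u',t]$. It is determined by the increments of $B$ after $u'$, so it is independent of $\mathcal F_{u'}$. Subtracting $B$ turns (1) into an ordinary differential equation whose field is smooth and globally Lipschitz in space. Hence $\Psi$ is a diffeomorphism, and Liouville's formula gives
$$\det D\Psi(Y_{u'})=\exp\int_{u'}^t\operatorname{tr}\Gamma.$$

On $\mathcal H$ we have $|Y_t-tm_u|\le|W_t|+t|X-m_u|\le C\bar t\rho_u$. Thus $Y_t=\Psi(Y_{u'})$ lies in an $\mathcal F_u$-measurable ball $\mathcal B$ of that radius. By (F1), the conditional law of $Y_{u'}$ given $\mathcal F_u$ is a mixture of Gaussians of covariance $(u'-u)I$. Its density is at most $(\ell/\bar u)^{d/2}$.

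Condition on $\Psi$ as well and change variables:
$$\mathbb E\big[\mathbf 1\{\Psi(Y_{u'})\in\mathcal B\}\det D\Psi(Y_{u'})\ \big|\ \mathcal F_u,\Psi\big]\le(\ell/\bar u)^{d/2}\operatorname{vol}\mathcal B\le C(\ell\bar t/\bar u)^d.$$
This proves (5).

Apply (4) with $\lambda=1$. Conditional Cauchy–Schwarz, Lemma 4 and (5) give
$$\mathbb E\Big[\mathbf 1_{\mathcal H}\exp\int_u^t\Lambda\ \Big|\ \mathcal F_u\Big]\le C(\ell\bar t/\bar u)^{(d+1)/2}.$$
Here the left side vanishes if $u$ is not localized.

Every subset of $\mathbb R^d$ has dimension at most $d$ with constant $3^d$. Since $P_u$ is $\mathcal F_u$-measurable, Lemma 3 yields
$$\mathbb E[U_t\mathbf 1_{\mathcal H}]\le\frac{C\ell^{d+1}\bar t^{(d+1)/2}}N\int_0^t\frac{du}{\bar u}\le\frac{C\ell^{d+2}\bar t^{(d+1)/2}}N.$$
It also gives $\rho_t\pi(t)\le C\ell^{(d+1)/2}\bar t^{(d-1)/2}/N$. The statement follows from Lemma 2, since $\bar T\le2\sigma^{-2}$ and $R\le2$ off $\mathcal H$. ∎

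#### Statement 2

We replace the volume bound by an information bound. Constants depend only on $k$ and $A$.

Since $k>1$, we can fix $\varepsilon\in(0,1)$ so that $k'=k(1+\varepsilon)/(1-\varepsilon)$ satisfies $\sqrt{k'}\le(k+1)/2$. Let $L$ be a large constant multiple of $\log\ell$. Divide $[0,T]$ into at most $\ell$ blocks, with endpoints $b_q=\min(e^{qL}-1,T)$.

Suppose $u$ is localized and lies in a block ending at $b$. Cover the points within $K\rho_u$ of $m_u$ by at most $C(\ell e^L)^{k/2}$ balls of radius $\bar b^{-1/2}$, and make these into disjoint cells. Make each remaining location a cell of its own. Those locations have total weight at most $1/N$.

The cell containing $X$ then has entropy at most $\frac k2(L+\log\ell)+C$. Given the cell, (F3) bounds the remaining information in $Y_b$ by $(b-u)/(2\bar b)\le1/2$. So
$$\mathbb E\Big[\int_u^b\operatorname{tr}\Gamma\ \Big|\ \mathcal F_u\Big]\le k(L+\log\ell)+C\le M,\qquad M:=(1+\varepsilon)kL. \tag{6}$$

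Define
$$\zeta_q=\mathbf 1\{b_{q-1}\text{ localized}\}\int_{b_{q-1}}^{b_q}\mathbf 1\{u\text{ localized}\}\operatorname{tr}\Gamma_u\,du.$$
We use Khasminskii's argument [24]. Expand $\zeta_q^j$ as $j!$ times an integral over ordered times, and apply (6) successively, beginning with the last time. This gives $\mathbb E[\zeta_q^j\mid\mathcal F_{b_{q-1}}]\le j!M^j$. Hence
$$\mathbb E\big[e^{\varepsilon\zeta_q/M}\mid\mathcal F_{b_{q-1}}\big]\le\frac1{1-\varepsilon}\le e^{\varepsilon/(1-\varepsilon)}.$$
By Markov's inequality, a sum over $j$ consecutive blocks exceeds $jM/(1-\varepsilon)+3(M/\varepsilon)\log\ell$ with probability at most $\ell^{-3}$.

Similarly, by Lemma 4, the probability that $b_p$ is localized and $\int_{b_p}^{b_q}\kappa>\log(\bar b_q/\bar b_p)+5\log\ell$ is at most $\ell^{-3}$.

Take a union bound over the at most $\ell^2$ runs of blocks. Any interval $[u,t]$ is covered by at most $\log(\bar t/\bar u)/L+2$ blocks. We obtain an event $\mathcal H\subseteq\mathcal G$ of probability at least $1-3/\ell$ on which, for all $u\le t\le T$,
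$$\int_u^t\operatorname{tr}\Gamma\le k'\log\frac{\bar t}{\bar u}+C\log^2\ell,\qquad \int_u^t\kappa\le\log\frac{\bar t}{\bar u}+C\log\ell .$$
By (4) with $\lambda=\sqrt{k'}$, on $\mathcal H$,
$$\exp\int_u^t\Lambda\le e^{C\log^2\ell}(\bar t/\bar u)^{(k+1)/2}.$$
Lemmas 2 and 3 now give $\mathbb E[R\mathbf 1_{\mathcal H}]\le e^{C\log^2\ell}\sigma^{1-k}/N$, by the same integration as in Statement 1. Markov's inequality, with failure probability $1/\ell$, completes the proof. ∎

#### Statement 3

Put $\eta=\log(\ell\bar T)/\ell$, which tends to zero. Since $\operatorname{tr}\Gamma_0\le1$, Lemma 4 gives $\int_0^T\kappa\le\eta\ell$ with probability at least $1-1/\ell$. By (F3), $\mathbb E\int_0^T\operatorname{tr}\Gamma\le2\ell$. This integral is therefore at most $2\ell/\sqrt\eta$ with probability at least $1-\sqrt\eta$.

Let $\mathcal H$ be the intersection of these events with $\mathcal G$. On $\mathcal H$, (4) and Cauchy–Schwarz give
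$$\int_0^T\Lambda\le\sqrt2\,\eta^{1/4}\ell=o(\ell).$$
As $\pi(t)$ is nondecreasing, Lemma 2 gives $\mathbb E[R\mathbf 1_{\mathcal H}]\le N^{o(1)}\pi_\sigma$. Apply Markov's inequality. ∎

### A.2 Theorem 2

We show that an accurate generator must respond to local changes of the density, and that its radius limits this response. Let $r=\sup_{f\in\mathcal D_s}\mathbb ER$.

Let $1/h$ be a large integer, and let $z_j$ run over the $h^{-d}$ points of the grid of spacing $h$. Fix a nonzero smooth function $0\le\psi\le1$ supported in the open ball of radius $1/2$. Put $\psi_j(x)=\psi((x-z_j)/h)$, $\mu=\int\psi_j\asymp h^d$, and $a=c_1h^s$. For $\theta\in[-1,1]^{h^{-d}}$ define
$$f_\theta=\frac{1+a\sum_j\theta_j\psi_j}{Z_\theta},\qquad Z_\theta=1+a\mu\sum_j\theta_j .$$
For small $c_1$, all these densities belong to $\mathcal D_s$, and $1/2\le Z_\theta\le2$. With $g_j=\psi_j/\mu$, which is a probability density,
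$$\partial_{\theta_j}f_\theta=\frac{a\mu}{Z_\theta}(g_j-f_\theta). \tag{7}$$

Use the test functions $\phi_j(z)=e^{-|z-z_j|/h}$. They satisfy $\sum_j\phi_j\le C$. Integrating along a geodesic gives $\sum_j|\phi_j(z)-\phi_j(z')|\le C|z-z'|/h$.

Discount the test function by the radius, setting $V_j=e^{-R/h}\phi_j(y)$. For every $i$,
$$V_j\le\phi_j(y^{-i}),\qquad\sum_j\big(\phi_j(y^{-i})-V_j\big)\le\frac{CR}h. \tag{8}$$
Both inequalities also hold with $y$ in place of $y^{-i}$.

Let $F_j(\theta)=\mathbb E_\theta V_j$, where the data have density $f_\theta$. Let $\mathbb E_\theta^{i,j}$ denote expectation when $x_i$ instead has density $g_j$. Differentiating the product density and using (7) gives
$$\partial_{\theta_j}F_j=\frac{a\mu}{Z_\theta}\sum_i\big(\mathbb E_\theta^{i,j}V_j-\mathbb E_\theta V_j\big)\le\frac{a\mu}{Z_\theta}\sum_i\mathbb E_\theta\big[\phi_j(y^{-i})-V_j\big].$$
The inequality follows from (8) and the fact that $y^{-i}$ does not depend on $x_i$. Every term on the right is nonnegative.

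Now draw $\theta$ uniformly. Integration by parts gives
$$\mathbb E[\theta_jF(\theta)]=\mathbb E\big[\tfrac12(1-\theta_j^2)\,\partial_{\theta_j}F(\theta)\big]$$
for every smooth $F$. Summing over $j$ and using (8),
$$\sum_j\mathbb E[\theta_jF_j]\le Ca\,h^{d-1}Nr. \tag{9}$$

Compare this with the true responses $F_j^*(\theta)=\int\phi_jf_\theta$. We have $\int\phi_jg_j\ge e^{-1/2}$ and $F_j^*\le Ch^d$. For small $h$, (7) therefore gives $\partial_{\theta_j}F_j^*\ge ca\,h^d$. The same integration by parts yields
$$\sum_j\mathbb E[\theta_jF_j^*]\ge ca. \tag{10}$$

For each $\theta$, the function $\sum_j\theta_j\phi_j$ is $C/h$-Lipschitz. The error assumption and (8) for $y$ give
$$\sum_j\theta_j(F_j^*-F_j)\le C(\alpha+r)/h.$$
Together with (9) and (10), this shows that
$$c\,ah\le C\big(\alpha+r+ah^dNr\big).$$
Choose $h\asymp\alpha^{1/(s+1)}$ large enough that $C\alpha$ is at most half the left side. This is compatible with $h$ being small when $\alpha\le c$. Then $r\ge c\min\{ah,\ h^{1-d}/N\}$, as required. ∎

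### A.3 Theorem 3

**Stability of the sampler.** We use the standard heat estimates
$$\|\nabla H_tg\|_\infty\le Ct^{-1/2}\|H_{t/2}g\|_\infty,\qquad \|\nabla^qH_tg\|_\infty\le Ct^{(\beta-q)/2}e^{-t}\|g\|_{C^\beta}\quad(q=1,2).$$
If $g$ is regular, its score $\nabla\log H_tg$ has Lipschitz constant at most $C(t^{\beta/2-1}+t^{\beta-1})e^{-t}$. This is integrable in $t$, and the same bound holds for averages of such scores.

By Grönwall's inequality, two samplers of the form (2), with the same noise and drifts $b_t,b_t'$, have outputs within distance
$$C\int_0^\ell\|b_t-b_t'\|_\infty\,dt. \tag{11}$$
For regular $g,g'$, the quotient rule and the heat estimates give
$$\int_0^\ell\|\nabla\log H_tg-\nabla\log H_tg'\|_\infty\,dt\le C\int_0^\ell t^{-1/2}\|H_t(g-g')\|_\infty\,dt. \tag{12}$$

**Regularity of the members.** Poisson summation gives $\|K_h\|_1\le C$, $\|\nabla K_h\|_1\le C/h$ and $\|K_h*f-f\|_\infty\le Ch^\beta$. Put $\omega_t=(t+h^2)^{-d/2}e^{-t}$. Summing Fourier coefficients gives
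$$\|H_t(K_h-1)\|_\infty\le C\omega_t,\qquad \|H_t(K_h-1)\|_2^2\le C\omega_t. \tag{13}$$
Since $\omega_t\le h^{-d}\le N/\ell$, Bernstein's concentration inequality yields an event $\mathcal E$ of probability at least $1-N^{-2}$ on which
$$\|H_t(\hat f_j-K_h*f)\|_\infty\le C\sqrt{\ell\omega_t/N}\qquad(j\le n,\ 0\le t\le\ell). \tag{14}$$
For uniformity in space and time, take a union bound over a grid of size polynomial in $N$. This suffices because all first derivatives are polynomially bounded and $\omega_t\ge N^{-2}$.

The difference $\hat f_j-K_h*f$ is a trigonometric polynomial of degree at most $2/h$. By Bernstein's inequality for such polynomials, its $C^\beta$ norm on $\mathcal E$ is at most
$$Ch^{-\beta}\sqrt{\ell/(Nh^d)}=o(1).$$
Deleting one point changes $\hat f_j$ by at most $Ch^{-d-\beta}/N=o(1)$ in the same norm. Thus on $\mathcal E$ every member is regular, both before and after any one deletion.

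**The radius.** By (13), a deletion changes $H_t\hat f_j$ by at most $C\omega_t/N$. On $\mathcal E$, (11) and (12) give
$$R_{\rm ret}\le\frac CN\int_0^\infty t^{-1/2}(t+h^2)^{-d/2}\,dt\le\frac{Ch^{1-d}}N.$$
The complement of $\mathcal E$ contributes $O(N^{-2})$ to the expectation.

**The law of the ensemble.** For a probability vector $v$, let $\hat f_v=\sum_jv_j\hat f_j$, and let $Q_v$ be the law of the output of (2) given $S$. We claim that on $\mathcal E$,
$$W_1(Q_v,\hat f_v)\le C\ell\,h^{1-d}/N. \tag{15}$$

Put $e_j=H_t\hat f_j/H_t\hat f_v-1$. Then $\sum_jv_je_j=0$ and $1+e_j\ge c$. Hence
$$\sum_jv_j\nabla\log H_t\hat f_j-\nabla\log H_t\hat f_v=-\sum_jv_j\frac{e_j\nabla e_j}{1+e_j}.$$
By (14) and the heat estimates, this is bounded by $Ct^{-1/2}\ell\omega_{t/2}/N$. Its integral is at most $C\ell h^{1-d}/N$.

By time reversal of the heat diffusion [25], the sampler with score $\nabla\log H_t\hat f_v$ outputs exactly $\hat f_v$ when started from $H_\ell\hat f_v$. That starting law is within $C/N$ of uniform in total variation. Now (11) proves (15).

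**The error.** For densities $g,g'$, Kantorovich duality and Parseval's identity give
$$W_1(g,g')\le C\Big(\sum_{\nu\ne0}|\nu|^{-2}|g_\nu-g'_\nu|^2\Big)^{1/2},$$
where the subscripts denote Fourier coefficients.

The bias of $\hat f_j$ involves only frequencies $|\nu|>1/h$. Jackson's approximation theorem gives $\sum_{|\nu|>1/h}|f_\nu|^2\le Ch^{2s}$, so the bias contributes at most $Ch^{2s+2}$ to the sum. Since $d\ge3$, the variance contributes at most
$$\frac CN\sum_{0<|\nu|\le2/h}|\nu|^{-2}\le\frac{Ch^{2-d}}N\le Ch^{2s+2}.$$
Convexity, (15) and $\ell h^{1-d}/N\le h^{s+1}$ show that the error is at most $Ch^{s+1}$.

For the last assertion of the theorem, take $h\asymp\alpha^{1/(s+1)}$. The matching lower bound is Theorem 2, because $h^{1-d}/N\le h^{s+1}$ in this range. ∎

### A.4 Theorem 4

**Upper bound.** On $\mathcal E$, apply (11), (12) and (14) to pairs of members. For $d\ge3$,
$$R_{\rm abl}\le C\sqrt{\ell/N}\int_0^\infty t^{-1/2}(t+h^2)^{-d/4}\,dt\le C\sqrt{\ell/N}\;h^{1-d/2}.$$
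The complement of $\mathcal E$ again contributes $O(N^{-2})$.

**Lower bound.** The change in the weight of point $l$ caused by ablating point $i$ is
$$M_{il}=\sum_{j=1}^n\Big(\frac1n-v_j^i\Big)\frac{\mathbf 1\{l\in I_j\}}{|I_j|}.$$
The matrix $M$ has rank at most $n$, zero row sums, and entries bounded by $4/N$. Since $v_j^i=0$ whenever $i\in I_j$, its trace is one. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ provides an index $i$, independent of the data, with
$$\sum_lM_{il}^2\ge\frac1{nN}.$$

Fix this $i$, and put
$$g(z)=\sum_lM_{il}K_h(z-x_l)=\sum_lM_{il}\big(K_h(z-x_l)-K_h*f(z)\big).$$
On $\mathcal E$, this is the difference $\hat f_{v^0}-\hat f_{v^i}$ of two densities. For each $z$, the last expression is a sum of independent centered variables, each bounded by $Ch^{-d}/N$.

For small $h$ we have $\operatorname{Var}K_h(z-x_l)\ge\frac12\|K_h\|_2^2-C\ge ch^{-d}$. Therefore
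$$V:=\mathbb Eg(z)^2\ge\frac{ch^{-d}}{nN},\qquad \mathbb Eg(z)^4\le3V^2+\frac{Ch^{-2d}}{N^2}V\le CV^2,$$
where the last step uses $n\le Nh^d$. Hölder's inequality gives $\mathbb E|g(z)|\ge c\sqrt V$. Integrating over $z$,
$$\mathbb E\|g\|_1\ge\frac{ch^{-d/2}}{\sqrt{nN}}.$$

All frequencies of $g$ have norm at most $2/h$, so $K_{h/2}*g=g$. The function $K_{h/2}*\operatorname{sign}g$ is $C/h$-Lipschitz, and its integral against $g$ is $\|g\|_1$. On $\mathcal E$, it follows that
$$W_1(\hat f_{v^0},\hat f_{v^i})\ge ch\|g\|_1.$$

Given $S$, the pair $(y,y^{-i})$ is a coupling of $Q_{v^0}$ and $Q_{v^i}$. Use (15), together with $\|g\|_1\le C$ off $\mathcal E$, to obtain
$$\mathbb ER_{\rm abl}\ge\mathbb E|y-y^{-i}|\ge\frac{ch^{1-d/2}}{\sqrt{nN}}-\frac{C\ell h^{1-d}}N.$$
Since $n\le Nh^d/\ell^3$, the second term is $O(\ell^{-1/2})$ times the first. This proves the lower bound. Comparing it with Theorem 3 gives the stated ratio. ∎
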